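# A shorter proof of Theorem 12 of SE-Sync and of its linear refinement

Claude

*Autonomous unpublished manuscript*

Theorem 12 of [6] bounds the error of the least-squares estimate in orthogonal synchronization by the square root of the noise, provided the noiseless data matrix has a positive spectral gap. The note [4] repairs its proof and adds a second bound that is linear in the noise. I give one short argument for both bounds under the same hypotheses. The earlier proofs solve for the best alignment of the estimate with the truth, whereas this one averages over $n$ explicit alignments and needs no singular value decomposition. It also lowers the constant in the linear bound of [4] from $4$ to $2\sqrt2$, and it applies to the $SO(d)$ orbit distance when the truth and the estimate both consist of rotations.

## 1 The notation and the claim

Let $d\ge1$ and $n\ge2$. The truth and the estimate are the $d\times dn$ matrices

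$$\underline R=\begin{bmatrix}\underline R_1&\cdots&\underline R_n\end{bmatrix},\qquad R^*=\begin{bmatrix}R_1^*&\cdots&R_n^*\end{bmatrix},$$

with all blocks in $O(d)$, so that $\underline R\,\underline R^T=R^*R^{*T}=nI_d$. The error is measured by

$$d_{\mathcal O}(\underline R,R^*)=\min_{G\in O(d)}\|\underline R-GR^*\|_F.$$

Let $\underline Q,\tilde Q\in\mathbb R^{dn\times dn}$ be symmetric. As in [4], the hypotheses are

$$\underline Q\succeq0,\qquad \operatorname{Tr}(\underline Q\,\underline R^T\underline R)=0,\qquad \operatorname{Tr}(\tilde QR^{*T}R^*)\le\operatorname{Tr}(\tilde Q\,\underline R^T\underline R),\tag{1}$$

together with $\lambda:=\lambda_{d+1}(\underline Q)>0$, where eigenvalues are listed in increasing order. The last condition in (1) holds whenever $R^*$ minimizes $\operatorname{Tr}(\tilde QR^TR)$ over a set containing $\underline R$. Put

$$\Delta Q=\tilde Q-\underline Q,\qquad \varepsilon=\|\Delta Q\|_2/\lambda.$$

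We will prove that, under these hypotheses,

$$\boxed{\,d_{\mathcal O}(\underline R,R^*)\le\sqrt{2dn}\,\min\{1,2\varepsilon\}.\,}\tag{2}$$

For $t\ge0$, the number $\min\{1,t\}$ is at most $\sqrt t$ and at most $t$. Hence (2) contains both

$$d_{\mathcal O}(\underline R,R^*)\le\sqrt{\frac{4dn\|\Delta Q\|_2}{\lambda_{d+1}(\underline Q)}}\qquad\text{and}\qquad d_{\mathcal O}(\underline R,R^*)\le\frac{2\sqrt{2dn}\,\|\Delta Q\|_2}{\lambda_{d+1}(\underline Q)}.\tag{3}$$

The first is Theorem 12. The second is inequality (6) of [4], with $2\sqrt2$ in place of $4$.

## 2 The earlier arguments solve for the best alignment

The central inequality of [4] is

$$\|P\|_F^2\ge\tfrac12\,d_{\mathcal O}(\underline R,R^*)^2,\qquad P=R^*-\tfrac1nR^*\underline R^T\underline R.\tag{4}$$

Its proof imports the solution of the orthogonal Procrustes problem [6, Theorem 5], which expresses $d_{\mathcal O}$ through the nuclear norm of $\underline RR^{*T}$. It then bounds the largest singular value of that matrix and applies Hölder's inequality. After a spectral gap estimate, the two bounds need separate treatments of the noise. The square root bound uses inequality (134) of [6]. The linear bound passes to optimally aligned representatives and adapts [2, Lemma 4.1].

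The shortest other route I know comes from subspace perturbation theory and has two halves. The first bounds the distance between two projectors by comparing objective values, as in the variational $\sin\Theta$ theorem of Vu and Lei [7, Corollary 4.1]. The second converts this into a distance between bases [7, Proposition 2.2]. That conversion is (4) again, and its standard proof is the same singular value computation. The constant $2\sqrt2$ is familiar from this approach. It appears for the spectral relaxation in [3, Lemma 2], and [5, Corollary 3] gives the matching correlation bound for the semidefinite relaxation of synchronization on a graph.

Below we keep the first half, written out in full as (7), and claim no novelty for it. The simplification is to replace the whole second half by the one-line identity (6). The ideas behind that identity are old. Aligning at a single "anchor" node is standard in synchronization. Averaging over the anchor is the device which shows that a random data point has, in expectation, twice the sum-of-squares cost of the centroid (see, for example, [1]). I have not seen it used to prove Theorem 12 or (4). No result cited in this section is needed in the proof.

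## 3 An argument by averaging

We work with the single matrix $D=\underline R^T\underline R-R^{*T}R^*$. It has rank at most $2d$, and expanding the square gives

$$\|D\|_F^2=2dn^2-2\|\underline RR^{*T}\|_F^2.\tag{5}$$

Set $G_j=\underline R_jR_j^{*T}\in O(d)$. The $j$th block row of $D$ is $\underline R_j^T\underline R-R_j^{*T}R^*=\underline R_j^T(\underline R-G_jR^*)$. Since $\underline R_j$ is orthogonal,

$$\|D\|_F^2=\sum_{j=1}^n\|\underline R-G_jR^*\|_F^2\ \ge\ n\,d_{\mathcal O}(\underline R,R^*)^2.\tag{6}$$

It remains to bound $\|D\|_F$. By (1), the $d$ rows of $\underline R$ lie in $\ker\underline Q$, and they span it because $\lambda>0$. Thus $\underline Q\succeq\lambda(I-\frac1n\underline R^T\underline R)$. We claim that

$$\frac{\lambda}{2n}\|D\|_F^2\ \le\ \operatorname{Tr}(\underline QR^{*T}R^*)\ \le\ \operatorname{Tr}(\Delta Q\,D)\ \le\ \sqrt{2d}\,\|\Delta Q\|_2\|D\|_F.\tag{7}$$

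For the first inequality, the lower bound on $\underline Q$ gives $\operatorname{Tr}(\underline QR^{*T}R^*)\ge\lambda\big(dn-\frac1n\|\underline RR^{*T}\|_F^2\big)$, and we apply (5). The second restates $\operatorname{Tr}(\tilde QD)\ge0$, since $\operatorname{Tr}(\underline QD)=-\operatorname{Tr}(\underline QR^{*T}R^*)$; both facts come from (1). The third is Cauchy–Schwarz: in an orthonormal basis $(u_k)$ with $Du_k=0$ for $k>2d$,

$$\operatorname{Tr}(\Delta Q\,D)=\sum_{k\le2d}u_k^T\Delta Q\,Du_k\le\|\Delta Q\|_2\sum_{k\le2d}\|Du_k\|_2\le\sqrt{2d}\,\|\Delta Q\|_2\|D\|_F.$$

Now (7) gives $\|D\|_F\le2\varepsilon n\sqrt{2d}$, and (5) gives $\|D\|_F\le n\sqrt{2d}$. Inserting the smaller of the two into (6) proves (2). ∎

## 4 Consequences for the bound of Theorem 12

We did not use (4), but the argument explains it. By Pythagoras, $\|P\|_F^2=dn-\frac1n\|\underline RR^{*T}\|_F^2$, so (5) and (6) give

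$$2\|P\|_F^2=\frac1n\sum_{j=1}^n\|\underline R-G_jR^*\|_F^2.$$

The inequality whose proof failed in [6] therefore holds because a minimum is at most an average.

The proof also shows that one of $G_1,\dots,G_n$ already aligns $R^*$ to within the bound (2). If all blocks of $\underline R$ and $R^*$ lie in a closed subgroup $\mathcal G\subseteq O(d)$, then so does every $G_j$. In that case (1) and $\lambda>0$ imply

$$\min_{G\in\mathcal G}\|\underline R-GR^*\|_F\le\sqrt{2dn}\,\min\{1,2\varepsilon\}.\tag{8}$$

The argument of [4] does not give this, since the best orthogonal alignment may lie outside $\mathcal G$. For $\mathcal G=SO(d)$ and $R^*$ a minimizer over $SO(d)^n$, Doherty, Rosen and Leonard [3, Theorem 5] bound the left side of (8) by $8\sqrt{dn}\,\varepsilon$. Inequality (8) lowers their constant from $8$ to $2\sqrt2$.

Finally, neither constant in (3) can be reduced if the bound is to hold for all data allowed in section 1. Take any $d$ and any even $n$, and set

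$$\underline R_j=I_d,\qquad R_j^*=(-1)^jI_d,\qquad \underline Q=I-\tfrac1n\underline R^T\underline R,\qquad \tilde Q=I-\tfrac1{2n}\big(\underline R^T\underline R+R^{*T}R^*\big).$$

Then $\underline RR^{*T}=0$, so $\frac1n\underline R^T\underline R$ and $\frac1nR^{*T}R^*$ project onto orthogonal subspaces. It follows that $\lambda=1$, $\varepsilon=\frac12$ and $\tilde Q\succeq\frac12I$. The objective $\operatorname{Tr}(\tilde QR^TR)$ is therefore at least $dn/2$ on $O(d)^n$. Both $\underline R$ and $R^*$ attain this value, so (1) holds and $R^*$ is a global minimizer. Since $\|\underline R-GR^*\|_F^2=2dn$ for every $G\in O(d)$, both bounds in (3) are equalities. This example does not determine the best constant in the limit $\varepsilon\to0$, or for the particular matrices built from pose measurements in [6].
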